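\documentclass[12pt,a4paper]{article}

\usepackage[hmargin=2.5cm, vmargin=3.0cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax Rates for Learning the Output Distribution\\ of a Generator from Input--Output Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulator or a generative network turns a random input with known law into an output. Many learning problems ask for the law of that output when only $n$ runs can be afforded. The usual estimators either discard the inputs or push the input law through a fitted surrogate. We show that both can be suboptimal at the same time, and we determine the minimax rates. Let the generator be $s$-H\"older with $d$ inputs and $k$ outputs. If the output density is $\beta$-H\"older, the minimax rate in total variation is $\min\{n^{-\beta/(2\beta+k)},n^{-(1+2s/d)\beta/(2\beta+2+k)}\}$. We prove this, and its analogue for every H\"older adversarial loss, whenever $1\le s<d/k$, and also whenever $\beta=s-1>0$ and $d\ge\max\{k,3\}$. With no assumption on the output law we find the minimax rate in the $1$-Wasserstein distance for all $s$, $d$ and $k$, and we show that choosing the inputs adaptively does not improve it. The bounds match up to constants, apart from logarithms at critical parameter values.
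\end{abstract}

\section{Introduction}\label{sec:intro}

Implicit generative models are used throughout machine learning. Such a model describes a distribution as the law of $g(X)$, where the input $X$ has a simple known law and the generator $g$ is deterministic. When only outputs are observed, the difficulty of learning this distribution is well understood. \citet{Uppal}, \citet{Liang} and \citet{NWB} give minimax rates for smooth densities under adversarial and Wasserstein losses, and \citet{Schreuder} and \citet{Stephanovitch} treat smooth generators. In simulation-based inference, in uncertainty quantification and in the distillation of a sampler, however, the learner runs the generator and therefore sees the input of each run. Runs are expensive, and the question is how much the inputs are worth.

The standard way to use them is to fit a surrogate $\hat g$ and to report the law of $\hat g(X)$, possibly after smoothing. An $s$-H\"older function of $d$ variables can be recovered from $n$ noiseless values with error $\delta=n^{-s/d}$. The Wasserstein error of this plug-in estimator is then of order $\delta$; see \citet{Sagiv}. \citet{Bharti} obtain rates of the same form for the maximum mean discrepancy by weighting the outputs. Density estimation from a surrogate is studied by \citet{Devroye} and \citet{Felber}, and the latter also combine it with the estimator that uses outputs alone. For a $\beta$-H\"older density and a bandwidth $\ell$, the plug-in error is bounded by $\ell^\beta+\delta/\ell$, which gives $\delta^{\beta/(\beta+1)}$. \citet{Ditkowski} obtain the corresponding rate $n^{-(s-1)/d}$ for spline surrogates when the gradient of $g$ does not vanish. \citet{BenAbdellah} reduce the variance of kernel density estimators by stratifying the inputs. For a single quantile, \citet{KKTW} reach $n^{-1/2-s/(2d)}$ up to logarithms by importance sampling. These are guarantees for particular methods. The minimax rate for the \emph{mean} of $g(X)$ has been known since \citet{Bakhvalov}, but to our knowledge the minimax rate for its \emph{law} has remained open.

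This paper determines that rate. Our first result is an upper bound. We correct each wavelet coefficient of the plug-in law with held-out runs. The resulting estimator can be polynomially faster than both of its ingredients. For instance, take a twice differentiable generator with three inputs, one output and a Lipschitz output density. The kernel estimator and the plug-in bounds above all give $n^{-1/3}$ in total variation, whereas the minimax rate is $n^{-7/15}$. Without the density assumption, the empirical law and the plug-in law give $n^{-1/2}$ and $n^{-2/3}$ in the Wasserstein distance, whereas the minimax rate is $n^{-5/6}$. The correction is a control variate, a device applied to distribution functions by \citet{Cannamela}, to smoothed densities by \citet{Giles}, and to statistical inference by \citet{Angelopoulos}.

Our second result, which takes most of the work, is a matching lower bound. Two obstacles arise. The observations are exact, so any noise that conceals a change in the density must be part of the generator, and this noise must leave the density smooth. Moreover, a smooth generator seems unable to produce fine structure in its output law. We overcome the first obstacle with random perturbations whose effects on the density cancel exactly. We overcome the second with smooth measure-preserving maps that are almost flat on a fixed fraction of the input space. These are relatives of the counterexamples to Sard's theorem at low smoothness found by \citet{Whitney} and \citet{Kaufman}.

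Section \ref{sec:model} sets up the model and the estimators. Section \ref{sec:rates} proves the upper and lower bounds for adversarial losses. Section \ref{sec:wasserstein} treats the Wasserstein distance for all $s$, $d$ and $k$ and for adaptively chosen inputs. Section \ref{sec:conclusion} summarizes and lists the cases that we leave open. All lemmas are proved in the appendix.

\section{Mathematical Model for Learning from Input--Output Pairs}\label{sec:model}

Let $X$ be uniform on $[0,1]^d$, let $g:[0,1]^d\to[0,1]^k$ be unknown, and write $\mu_g$ for the law of $g(X)$. The learner observes
\[
(X_p,Y_p),\qquad Y_p=g(X_p),\qquad p=1,\dots,n,
\]
where $n\ge2$ and the $X_p$ are independent copies of $X$. It returns a finite signed measure $\hat\mu$ on $[0,1]^k$. We write $\mu(T)$ for $\int T\dd\mu$.

For $t>0$ and $m=\lceil t\rceil-1$ the H\"older norm of a function $U$ on a box is
\[
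\|U\|_t=\max_{|\alpha|\le m}\sup_x|\partial^\alpha U(x)|+\max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha U(x)-\partial^\alpha U(y)|}{|x-y|^{t-m}},
\]
and $\|U\|_0$ is the supremum norm. For $\gamma\ge0$ the adversarial loss is
\[
D_\gamma(\mu,\nu)=\sup\{|\mu(T)-\nu(T)|:\ T\text{ Borel},\ \|T\|_\gamma\le1\}.
\]
Thus $D_0$ is the total variation norm, that is, the $L_1$ distance between densities. On probability measures the $1$-Wasserstein distance satisfies $D_1\le W_1\le(1+\sqrt k)D_1$.

\begin{example}{\it (Simulator)} A numerical solver computes a quantity of interest $g(X)$ from $d$ uncertain parameters. Then $k=1$, and $D_0$ controls the error in the probability of every event.
\end{example}

\begin{example}{\it (Features of a generative model)} A deterministic sampler maps a latent vector to an image, from which $k$ features are computed. The composite map is $g$, and typically $d$ is much larger than $k$.
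\end{example}

Throughout, $s>0$ is the smoothness of $g$ and
\[
\delta=n^{-s/d}.
\]
Positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on $d,k,s,\gamma$ and on the parameters $\beta,L$ of Section \ref{sec:rates}, but not on $n$. If $k\le d$ we write $x=(x',x'')$ with $x'\in\RR^k$. The first unit vector is $e_1$. We use two standard facts about H\"older norms.
\begin{itemize}
\item[(H1)] If $U$ is smooth on a unit cube, $0<h\le1$, and $|\partial^\alpha U|\le Bh^{-|\alpha|}$ for $|\alpha|\le\lfloor t\rfloor+1$, then $\|U\|_t\le CBh^{-t}$.
\item[(H2)] Let $t>1$. Let $F$ be smooth on a box with sides at least $1$ and vanish near the two faces orthogonal to $e_1$. If $\|F\|_t\le c$, then $x\mapsto x+F(x)e_1$ is a diffeomorphism of the box. Its inverse is $x\mapsto x+\tilde F(x)e_1$ with $\|\tilde F\|_t\le C\|F\|_t$. The constants do not depend on the box.
\end{itemize}
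The first follows by treating distances below and above $h$ separately. The second is the inverse function theorem in H\"older spaces.

\subsection{Plug-in estimation}\label{sec:plugin}

The surrogate is a piecewise polynomial least squares fit to the first $n_1=\lfloor n/2\rfloor$ pairs. All norms on the polynomials of degree less than $s$ are equivalent. Hence there is an integer $K\ge2$ with the following property. If a cube $Q$ is cut into $K^d$ congruent subcubes and $Z$ contains one point from each, then
\begin{equation}\label{eq:norming}
\sup_Q|P|\le2\max_Z|P|\qquad\text{for every polynomial $P$ of degree less than $s$.}
\end{equation}
Call a dyadic cube $Q\subset[0,1]^d$ \emph{full} if each of its $K^d$ subcubes contains one of $X_1,\dots,X_{n_1}$. For a full cube, take the first such input in each subcube and let $P_Q$ be the least squares polynomial of degree less than $s$ for these $K^d$ pairs. Put $\hat g(x)=P_Q(x)$, clipped to $[0,1]^k$, where $Q$ is the smallest full dyadic cube containing $x$. If there is none, put $\hat g(x)=0$.

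The plug-in estimator is $\mu_{\hat g}$. Since the responses are noiseless, the error of the fit is governed by approximation alone, and expectations of the fit require no further runs. \citet{Beutner} analyse this principle for piecewise linear least squares under the name Regress-Later. For optimal recovery from noiseless random samples see also \citet{KK} and \citet{KNS}.

\subsection{Corrected estimation}\label{sec:corrected}

We use the boundary-corrected wavelets of \citet{CDV}; see also \citet[Section 4.3]{GN}. For any prescribed $t_0$ they provide an orthonormal basis $\{\psi_{j\nu}:j\ge0,\ \nu\in\Lambda_j\}$ of $L_2([0,1]^k)$, with the scaling functions included in level $0$, that has the following properties.
\begin{itemize}
\item[(W1)] We have $|\Lambda_j|\le C2^{jk}$, and each point lies in the support of at most $C$ functions of level $j$. Each $\psi_{j\nu}$ is bounded by $C2^{jk/2}$ and has Lipschitz constant at most $C2^{j+jk/2}$.
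\item[(W2)] For $0\le t\le t_0$ we have $|\langle U,\psi_{j\nu}\rangle|\le C\|U\|_t\,2^{-jt-jk/2}$.
\end{itemize}
We estimate the coefficient $\alpha_{j\nu}=\mu_g(\psi_{j\nu})$ by
\begin{equation}\label{eq:estimator}
\hat\alpha_{j\nu}=\int_{[0,1]^d}\psi_{j\nu}(\hat g(x))\dd x+\frac1{n-n_1}\sum_{p>n_1}\Big(\psi_{j\nu}(Y_p)-\psi_{j\nu}(\hat g(X_p))\Big).
\end{equation}
For a resolution $\ell\in(0,1]$, the \emph{corrected estimator} $\hat\mu_\ell$ is the signed measure with density
\[
\sum_{j:\,2^{-j}\ge\ell}\ \sum_{\nu\in\Lambda_j}\hat\alpha_{j\nu}\psi_{j\nu}.
\]
The first term in \eqref{eq:estimator} is the plug-in coefficient, and the second removes its bias. A constant surrogate gives back the usual wavelet density estimator.

\section{Convergence Rates for the Corrected Estimator}\label{sec:rates}

We first bound the risk of the corrected estimator and then show that no estimator does better. Fix $\beta,\gamma\ge0$ with $\beta+\gamma>0$, and take $t_0\ge\max\{\beta,\gamma\}$ in (W2).

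\begin{assumption}\label{as:generator}
The generator satisfies $\|g\|_s\le L$.
\end{assumption}

\begin{assumption}\label{as:density}
If $\beta>0$, then $\mu_g$ has a density $f$ on $[0,1]^k$ with $\|f\|_\beta\le L$.
\end{assumption}

For $\beta=0$ the second assumption is empty, so $\mu_g$ may be singular. Let $\GG_\beta$ be the class of generators satisfying both assumptions, and define the minimax risk
\[
\mathcal R_n=\inf_{\hat\mu}\sup_{g\in\GG_\beta}\EE\,D_\gamma(\hat\mu,\mu_g).
\]
The rate is expressed through the function
\[
\sigma(\ell)=\frac{\min\{1,\delta/\ell\}}{\sqrt{n\ell^k}},\qquad0<\ell\le1,
\]
which will turn out to be the error in the density at resolution $\ell$. It is strictly decreasing, and the solution of $\sigma(\ell)=\ell^\beta$ is
\[
\ell_n=\min\big\{n^{-1/(2\beta+k)},\ (\delta^2/n)^{1/(2\beta+2+k)}\big\}.
\]
Define
\begin{equation}\label{eq:rho}
\rho_n=\max_{0<\ell\le1}\ \ell^\gamma\min\{\ell^\beta,\sigma(\ell)\}=\max_{\ell_n\le\ell\le1}\ell^\gamma\sigma(\ell).
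\end{equation}
The function $\ell^\gamma\sigma(\ell)$ is a power of $\ell$ on each side of $\delta$, and $\ell_n\ge\delta$ exactly when $d\le s(2\beta+k)$. Therefore
\begin{equation}\label{eq:regimes}
\rho_n=\begin{cases}
n^{-\frac12-\frac sd}&\text{if }\gamma\ge1+\frac k2,\\[3pt]
n^{-\left(1+\frac{2s}d\right)\frac{\beta+\gamma}{2\beta+2+k}}&\text{if }\gamma\le1+\frac k2\text{ and }d\le s(2\beta+k),\\[3pt]
n^{-\frac12-\frac sd\left(\gamma-\frac k2\right)}&\text{if }\frac k2\le\gamma\le1+\frac k2\text{ and }d\ge s(2\beta+k),\\[3pt]
n^{-\frac{\beta+\gamma}{2\beta+k}}&\text{if }\gamma\le\frac k2\text{ and }d\ge s(2\beta+k).
\end{cases}
\end{equation}

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:generator} and \ref{as:density},
\[
\EE\,D_\gamma(\hat\mu_{\ell_n},\mu_g)\le C\rho_n
\]
if $\gamma\notin\{k/2,1+k/2\}$. At these two values the bound holds with an extra factor $\log n$.
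\end{theorem}

The resolution $\ell_n$ does not depend on $\gamma$, so one estimator serves all losses with $\gamma\le t_0$. From outputs alone, the rate for $\beta$-H\"older densities is $\max\{n^{-(\beta+\gamma)/(2\beta+k)},n^{-1/2}\}$ \citep{Uppal,Liang}. Theorem \ref{th:upper} improves on it in the interior of the first three regimes of \eqref{eq:regimes}. For total variation and $k=1$, the rate $\rho_n$ is polynomially smaller than both $n^{-\beta/(2\beta+1)}$ and the plug-in rate $\delta^{\beta/(\beta+1)}$ whenever
\[
\frac1{2\beta+1}<\frac sd<\beta+1.
\]
The theorem rests on two lemmas.

\begin{lemma}\label{lem:surrogate}
Under Assumption \ref{as:generator}, $\EE\int|\hat g(x)-g(x)|^2\dd x\le C\delta^2$.
\end{lemma}

\begin{lemma}\label{lem:coefficients}
Under Assumption \ref{as:generator}, for every $j\ge0$,
\[
2^{-jk/2}\,\EE\sum_{\nu\in\Lambda_j}|\hat\alpha_{j\nu}-\alpha_{j\nu}|\le C\sigma(2^{-j}).
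\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\|T\|_\gamma\le1$. Then $\mu_g(T)=\sum_{j,\nu}\langle T,\psi_{j\nu}\rangle\alpha_{j\nu}$. For $\beta>0$ this is Parseval's identity. For $\beta=0$ we have $\gamma>0$, and the wavelet series of $T$ converges uniformly by (W1) and (W2). Also
\[
2^{-jk/2}\sum_\nu|\alpha_{j\nu}|\le C2^{-j\beta},
\]
by (W2) if $\beta>0$ and by (W1) if $\beta=0$. We apply (W2) to $T$, take the supremum over $T$, and use Lemma \ref{lem:coefficients}. This gives
\begin{equation}\label{eq:decomposition}
\EE\,D_\gamma(\hat\mu_{\ell_n},\mu_g)\le C\sum_{2^{-j}\ge\ell_n}2^{-j\gamma}\sigma(2^{-j})+C\sum_{2^{-j}<\ell_n}2^{-j(\beta+\gamma)}.
\end{equation}
The second sum is at most $C\ell_n^{\beta+\gamma}\le C\rho_n$. The first has $O(\log n)$ terms, each at most $\rho_n$. Its terms form a geometric progression with ratio $2^{1+k/2-\gamma}$ while $2^{-j}\ge\delta$, and one with ratio $2^{k/2-\gamma}$ afterwards. If neither ratio is $1$, the sum is at most $C\rho_n$.
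\end{proof}

\begin{remark}
The integral in \eqref{eq:estimator} may be replaced by an average over $\lceil n/\delta^2\rceil$ fresh inputs, at which only $\hat g$ is evaluated. By (W1) and the Cauchy--Schwarz inequality, this adds at most $C2^{jk/2}\delta/\sqrt n\le C\sigma(2^{-j})$ to the left side in Lemma \ref{lem:coefficients}. Polynomially many unlabelled inputs therefore suffice.
\end{remark}

We now turn to the lower bound.

\begin{theorem}\label{th:lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $1\le s<d/k$, with $\beta\ge0$ arbitrary;
\item[(b)] $s>1$, $\beta=s-1$ and $d\ge\max\{k,3\}$.
\end{itemize}
There is $L_0=L_0(d,k,s,\beta)$ such that, if $L\ge L_0$, then $\mathcal R_n\ge c\rho_n$ for all sufficiently large $n$.
\end{theorem}

Case (a) covers generators with many inputs and few outputs. In case (b), $\beta=s-1$ is the smoothness that the density inherits from $g$ when $g$ is a small perturbation, as in (H2), of the projection $x\mapsto x'$.

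The proof uses four lemmas. Call functions $T_1,\dots,T_M$ \emph{admissible} if $\|\sum_i\pm T_i\|_\gamma\le1$ for all choices of signs. In that case
\begin{equation}\label{eq:admissible}
D_\gamma(\mu,\nu)\ge\sum_{i=1}^M|\mu(T_i)-\nu(T_i)|.
\end{equation}
The first lemma is the method of \citet{Assouad}, with a nuisance parameter $z$ in the role of observation noise.

\begin{lemma}\label{lem:assouad}
Let $T_1,\dots,T_M$ be admissible and let $I$ be countable. Let $g_{\omega,z}\in\GG_\beta$, for $\omega\in\{0,1\}^M$ and $z\in[-1,1]^I$, be a measurable family with output laws $\mu_{\omega,z}$. Suppose that for some $\Delta>0$ and every $i$ the following hold.
\begin{itemize}
\item[(i)] There is a number $a_i$ with $(2\omega_i-1)(\mu_{\omega,z}(T_i)-a_i)\ge\Delta$ for all $\omega$ and $z$.
\item[(ii)] There are an event $E_i$ and a finitely supported vector $v^i\in\RR^I$, both determined by the inputs, with $\PP(E_i)\ge3/4$ and $\EE[\|v^i\|_2^2\mathbf 1_{E_i}]\le1/64$. On $E_i$ the outputs are a function of the inputs, of $(\omega_j)_{j\ne i}$ and of $z+\omega_iv^i$.
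\end{itemize}
Then $\mathcal R_n\ge M\Delta/4$.
\end{lemma}

The second lemma is the argument of \citet{Bakhvalov}, applied to several integrals at once. It covers \emph{adaptive} learners, which may choose each of their $n$ inputs at random and in view of the earlier outputs.

\begin{lemma}\label{lem:bakhvalov}
Let $T_1,\dots,T_M$ be admissible. Let $Q_{ir}$, for $i\le M$ and $r\le R$, be disjoint subsets of $[0,1]^d$, where $MR\ge4n$. For $\xi\in\{-1,1\}^{M\times R}$ let $g_\xi\in\GG_\beta$ depend only on $\xi_{ir}$ on $Q_{ir}$, and not on $\xi$ outside these sets. Suppose that $\mu_{g_\xi}(T_i)=a_i+\Delta\sum_r\xi_{ir}$ for all $i$ and $\xi$. Then every adaptive learner satisfies
\[
\max_\xi\EE\,D_\gamma(\hat\mu,\mu_{g_\xi})\ge\Delta M\sqrt R/5.
\]
\end{lemma}

The third lemma provides generators with uniform output whose slope is arbitrarily small on a set of volume at least $2^{-d}$.

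\begin{lemma}\label{lem:flat}
Let $1\le s<d/k$. For every integer $J\ge0$ there are a smooth map $G:[0,1]^d\to[0,1]^k$ and a number $\kappa\in[1/2,1]$ with the following properties.
\begin{itemize}
\item[(i)] $\mu_G$ is the uniform law, and $\|G\|_s\le C$ with $C$ independent of $J$.
\item[(ii)] There are $2^{dkJ}$ disjoint cubes of side $\kappa2^{-kJ}$ in $[0,1]^d$. Each has isometric coordinates $u\in[0,\kappa2^{-kJ}]^d$ in which $G=y+2^{-(d-k)J}u'$ for some $y\in\RR^k$. The images of these cubes are disjoint.
\end{itemize}
\end{lemma}

The last lemma provides smooth noise of size $\delta$ that can imitate any function at the observed inputs.

\begin{lemma}\label{lem:noise}
Let $d\ge3$ and $n>8^d$. There are a countable set $I$ and a linear map $z\mapsto V_z$ from bounded elements of $\RR^I$ to smooth functions on $[0,1]^d$ with the following properties.
\begin{itemize}
\item[(i)] $V_z$ vanishes near $x_1\in\{0,1\}$. If $z\in[-1,1]^I$, then $\|V_z\|_0\le C\delta$ and $\|V_z\|_s\le C$.
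\item[(ii)] Let $U$ be continuous and vanish unless $1/4\le x_1\le3/4$. Almost surely there is a finitely supported $v$, determined by $U$ and the inputs, such that $V_v(X_p)=U(X_p)$ for all $p\le n$. Moreover, $\EE\|v\|_2^2\le Cn\delta^{-2}\int U^2$.
\end{itemize}
\end{lemma}

From now on we fix two smooth functions $\zeta,\chi:\RR\to[0,1]$. The function $\zeta$ has compact support in $(0,1)$ and integral $1/2$. The function $\chi$ is supported in $[-1,1]$ and its integer translates sum to $1$. For a vector $w$ we write $\zeta(w)=\prod_l\zeta(w_l)$ and $\chi(w)=\prod_l\chi(w_l)$. The constants in the constructions below do not depend on $L$.

\begin{proof}[Proof of Theorem \ref{th:lower}, case (a)]
\emph{Step 1: scales.} Since $\delta\ge n^{-1/k}$, we have $\sigma(n^{-1/k})=1$ and so $\ell_n\ge n^{-1/k}$. The maximum in \eqref{eq:rho} is thus attained at some $\bar\ell\in[n^{-1/k},1]$. Put $\epsilon=(32\mathrm e\cdot16^k)^{-1}$, and let $h_0$ be the largest integer power of two with $nh_0^d\le\epsilon$.

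If $\bar\ell\ge h_0$, let $J=0$ and let $N$ be the smallest power of two with $Nh_0\ge\bar\ell$. Otherwise let $N=1$ and let $J$ be the largest integer with $2^{-(d-k)J}h_0\ge\bar\ell$. Define
\[
\ell_0=2^{-(d-k)J}Nh_0,\qquad P=2^{-kJ}/h_0,\qquad R=P^{d-k}.
\]
Then $\bar\ell\le\ell_0\le2^d\bar\ell$, and $P$ is a power of two with $P\ge N$. When $\bar\ell\ge h_0$ the last inequality holds because $Nh_0\le1$. When $\bar\ell<h_0$ it holds because $\bar\ell\ge n^{-1/k}\ge h_0^{d/k}$ gives $2^{-(d-k)J}\ge h_0^{(d-k)/k}$. In particular $R\ge N$.

Take $G$ and $\kappa$ from Lemma \ref{lem:flat}, and put $h=\kappa h_0$ and $\ell=\kappa\ell_0$. Cut each cube of that lemma into boxes with side $Nh$ in the first $k$ coordinates and full side $Ph$ in the others. This gives $M=\ell_0^{-k}$ boxes $B_i$, each of volume $\kappa^d/M$. Measuring lengths in units of $h$, we obtain coordinates $w\in[0,N]^k\times[0,P]^{d-k}$ on $B_i$ in which
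\[
G=y_i+\ell w'/N.
\]
The output cubes $y_i+[0,\ell]^k$ have disjoint interiors.

\emph{Step 2: generators.} With small constants $c_1,c_2\in(0,1)$, put
\[
\lambda=\min\{1,h^s/\ell\},\qquad b=c_1N\lambda,\qquad\theta=c_2\min\big\{\sqrt{M/n},\ \ell^\beta/\lambda\big\}.
\]
We have $\theta\le1$ because $M\le n$. We also have $b\le c_1$. This is clear if $N=1$, and if $N>1$ then $\ell=Nh$ and $N\lambda\le h^{s-1}\le1$.

Let $I$ consist of the triples $(i,a,r)$ with $i\le M$, $a\in\{0,\dots,N\}^k$ and $r\in\{0,\dots,P-1\}^{d-k}$. Given $\omega$ and $z$, define
\begin{equation}\label{eq:xi}
\xi_{iar}=\theta\omega_i+z_{iar}-\frac1R\sum_{\tilde r}z_{ia\tilde r},\qquad
F_i(w)=b\,\zeta(w'/N)\sum_{a,r}\xi_{iar}\,\chi(w'-a)\,\zeta(w''-r).
\end{equation}
The function $F_i$ vanishes near the boundary of the box. Since $|\xi_{iar}|\le3$ and the summands have bounded overlap, its derivatives of any fixed order are bounded by $Cb$. Choose $c_1$ so small that $|F_i|\le1$ and (H2) applies with $t=\lfloor s\rfloor+2$. Then $S_i(w)=w+F_i(w)e_1$ is a diffeomorphism of the box, with inverse $w+\tilde F_i(w)e_1$.

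Let $g_{\omega,z}=G\circ S_i^{-1}$ on each $B_i$, and $g_{\omega,z}=G$ elsewhere. On $B_i$ we have $g_{\omega,z}-G=(\ell/N)\tilde F_ie_1$. Its derivatives of order $m\le\lfloor s\rfloor+1$ in the original variable $x$ are bounded by $C(\ell b/N)h^{-m}\le Ch^{s-m}$. By (H1) and Lemma \ref{lem:flat}, $\|g_{\omega,z}\|_s\le C$.

\emph{Step 3: output densities.} The image of the uniform law on the box under $S_i^{-1}$ has density $\det DS_i=1+\partial_1F_i$ relative to that law. By \eqref{eq:xi} we have $R^{-1}\sum_r\xi_{iar}=\theta\omega_i$ for every $a$. Also $\sum_a\chi(w'-a)=1$ on $[0,N]^k$. Hence the average of $F_i$ over $w''$ is exactly $2^{-(d-k)}b\theta\omega_i\,\zeta(w'/N)$.

Under $G$ the total output density is $1$, and $B_i$ contributes the constant $\kappa^{d-k}$ to it on $y_i+[0,\ell]^k$. It follows that $g_{\omega,z}$ has output density
\begin{equation}\label{eq:density}
f_\omega(y)=1+A\sum_{i=1}^M\omega_i\,(\partial_1\zeta)\Big(\frac{y-y_i}\ell\Big),\qquad A=(\kappa/2)^{d-k}c_1\lambda\theta.
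\end{equation}
The parameter $z$ has cancelled. Since $A\le\ell^\beta$, (H1) gives $\|f_\omega\|_\beta\le C$. Thus $g_{\omega,z}\in\GG_\beta$ if $L_0$ is large enough.

By (H1), the functions $T_i(y)=c\ell^\gamma(\partial_1\zeta)((y-y_i)/\ell)$ are admissible for small $c$. By \eqref{eq:density}, condition (i) of Lemma \ref{lem:assouad} holds with $\Delta\asymp A\ell^{\gamma+k}$. As $h^s\asymp\delta$ and $\ell\asymp\bar\ell$,
\begin{equation}\label{eq:separation}
M\Delta\asymp\ell^\gamma\min\big\{\ell^\beta,\lambda\sqrt{M/n}\big\}\asymp\rho_n.
\end{equation}

\emph{Step 4: concealment.} Call $(i,a,r)$ \emph{exposed} if some input lies in $B_i$ and has coordinates $w$ with $|w'-a|_\infty\le2$ and $w''\in r+[0,1)^{d-k}$. The output at $w$ is determined by the unique solution $t$ of
\[
t+F_i(t,w_2,\dots,w_d)=w_1,\qquad|t-w_1|\le1.
\]
This equation involves only exposed coefficients. So the outputs are a function of the inputs and the exposed $\xi_{iar}$.

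Fix $i$, and let $m_a$ be the number of $r$ for which $(i,a,r)$ is exposed. It is at most the number of inputs in a set of volume $4^kRh^d$. This number is binomial with mean at most $4^k\epsilon R$. Let $E_i$ be the event that $m_a\le R/2$ for every $a$. There are $(N+1)^k\le2^{kR}$ values of $a$, so Chernoff's bound gives
\[
\PP(E_i^c)\le2^{kR}\big(2\mathrm e\cdot4^k\epsilon\big)^{R/2}=4^{-R}\le1/4.
\]
On $E_i$ put $v^i_{iar}=\theta$ if $(i,a,r)$ is exposed, and $v^i_{iar}=-\theta m_a/(R-m_a)$ if it is not. The entries belonging to other boxes are zero. Then $\sum_rv^i_{iar}=0$ for every $a$. With $\tilde z=z+\omega_iv^i$, every exposed coefficient of $B_i$ therefore equals
\[
\xi_{iar}=\tilde z_{iar}-\frac1R\sum_{\tilde r}\tilde z_{ia\tilde r}.
\]
The coefficients of the other boxes are functions of $\tilde z$ and $(\omega_j)_{j\ne i}$. Finally, each input exposes at most $5^k$ triples, so
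\[
\EE\big[\|v^i\|_2^2\mathbf 1_{E_i}\big]\le2\theta^2\,\EE\sum_am_a\le2\cdot5^k\theta^2n/M\le2\cdot5^kc_2^2.
\]
For small $c_2$, condition (ii) of Lemma \ref{lem:assouad} holds. That lemma and \eqref{eq:separation} give $\mathcal R_n\ge c\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}, case (b)]
If $d\ge s(2\beta+k)$, then $d>sk$ and case (a) applies. So let $d<s(2\beta+k)$. Then
\[
\ell_n^{2s+k}=\delta^2/n,\qquad\delta/\ell_n\to0,\qquad\rho_n=\max\big\{\delta/\sqrt n,\ \ell_n^{\beta+\gamma}\big\}.
\]
All our generators have the form $g(x)=x'+F(x)e_1$, where $F$ vanishes near $x_1\in\{0,1\}$ and $\|F\|_s$ is small. By (H2) the output density is $f(y)=1+\int\partial_1\tilde F(y,x'')\dd x''$. Hence
\begin{equation}\label{eq:regular}
\|f-1\|_{s-1}\le C\|F\|_s,
\end{equation}
and $g\in\GG_\beta$.

\emph{The term $\delta/\sqrt n$.} Let $h=1/\lceil(4n)^{1/d}\rceil$, and let $x_r+[0,h]^d$ be the $R=h^{-d}$ cubes of the regular grid. Take $F(x)=ch^s\sum_r\xi_r\zeta((x-x_r)/h)$ with $c$ small. Lemma \ref{lem:bakhvalov} applies with $M=1$, $T_1(y)=y_1/2$ and $\Delta\asymp h^{s+d}$. It gives $\mathcal R_n\ge ch^{s+d/2}\asymp\delta/\sqrt n$.

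\emph{The term $\ell_n^{\beta+\gamma}$.} Let $\ell=c_3\ell_n$, and take $M\asymp\ell^{-k}$ disjoint cubes $y_i+[0,\ell]^k$ in $[1/4,3/4]^k$. The function $\tau=\partial_1^{\lfloor s\rfloor+1}\zeta$ on $\RR^k$ is orthogonal to all polynomials of degree at most $s$. With $V_z$ from Lemma \ref{lem:noise}, put
\[
\tau_i(y)=\tau\Big(\frac{y-y_i}\ell\Big),\qquad U_i(x)=c_1\ell^s(\partial_1\tau)\Big(\frac{x'-y_i}\ell\Big),\qquad F=c_2V_z+\sum_i\omega_iU_i.
\]
By (H1) we have $\|F\|_s\le C(c_1+c_2)$. Fix $c_1$ so small that \eqref{eq:regular} applies for all $c_2\le c_1$.

For $\omega=0$, subtract a Taylor polynomial from the density on the $i$th cube and use \eqref{eq:regular}. This gives
\begin{equation}\label{eq:baseline}
|\mu_{0,z}(\tau_i)|\le Cc_2\ell^{s-1+k}.
\end{equation}
For general $\omega$, write $U=\sum_j\omega_jU_j$. Then
\[
\mu_{\omega,z}(\tau_i)-\mu_{0,z}(\tau_i)=\int_0^1\!\!\int U(x)\,\partial_1\tau_i\big(x'+(c_2V_z(x)+tU(x))e_1\big)\dd x\dd t.
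\]
The shift in the argument is $O(\delta+\ell^s)=o(\ell)$, uniformly in $\omega$ and $z$. Removing it changes $\partial_1\tau_i$ by $o(1/\ell)$, and only on a set of volume $O(\ell^k)$. Therefore
\begin{equation}\label{eq:signal}
\mu_{\omega,z}(\tau_i)-\mu_{0,z}(\tau_i)=\Big(c_1\omega_i\int(\partial_1\tau)^2+o(1)\Big)\ell^{s-1+k}.
\end{equation}
Choose $c_2$ small relative to $c_1$. By \eqref{eq:baseline} and \eqref{eq:signal}, for large $n$ condition (i) of Lemma \ref{lem:assouad} holds for the admissible functions $T_i=c\ell^\gamma\tau_i$, with $\Delta\asymp\ell^{\beta+\gamma+k}$.

Let $v^i$ be the vector that Lemma \ref{lem:noise} assigns to $U_i/c_2$. At every input we have $c_2V_z+\omega_iU_i=c_2V_{z+\omega_iv^i}$. Moreover,
\[
\EE\|v^i\|_2^2\le C(c_1/c_2)^2n\delta^{-2}\ell^{2s+k}=C(c_1/c_2)^2c_3^{2s+k}.
\]
For small $c_3$, condition (ii) holds with an event of probability one. Hence $\mathcal R_n\ge M\Delta/4\asymp\ell_n^{\beta+\gamma}$.
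\end{proof}

The two theorems explain the factor $\min\{1,\delta/\ell\}$ in $\sigma$. Once its input is known, the output of a new run is uncertain only to within $\delta$. At resolutions coarser than $\delta$ this reduces the sampling error by the factor $\delta/\ell$. At finer resolutions it gives no reduction. In particular, under the conditions of Theorem \ref{th:lower}, the inputs improve on the classical total variation rate $n^{-\beta/(2\beta+k)}$ if and only if $d<s(2\beta+k)$.

\section{Wasserstein Rates without a Density}\label{sec:wasserstein}

In this section we drop Assumption \ref{as:density} and allow all $s>0$, $d\ge1$ and $k\ge1$. Let $\mathcal W_n^{\mathrm{iid}}$ be the infimum of $\sup_{g\in\GG_0}\EE\,W_1(\hat\mu,\mu_g)$ over estimators that use $n$ independent uniform inputs and return a probability measure. Let $\mathcal W_n^{\mathrm{ad}}$ be the same infimum over adaptive learners. Define
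\[
r_n=\begin{cases}
n^{-s/d}&\text{if }sk\ge d,\\
n^{-1/2-s/(2d)}&\text{if }sk<d\text{ and }k=1,\\
n^{-1/k}&\text{if }sk<d\text{ and }k\ge2.
\end{cases}
\]

\begin{theorem}\label{th:wasserstein}
There is $L_0=L_0(d,k,s)$ such that, if $L\ge L_0$, then for all sufficiently large $n$
\[
c\,r_n\le\mathcal W_n^{\mathrm{ad}}\le\mathcal W_n^{\mathrm{iid}}\le C\,r_n,
\]
with two exceptions. If $k=2$ and $sk<d$, the upper bound is multiplied by $\log n$. If $sk=d$, the lower bound is divided by $(\log n)^{s+1}$.
\end{theorem}

For the lower bound we need a smooth function with many well separated plateaus. The construction is a finite version of the one in \citet{Whitney}.

\begin{lemma}\label{lem:plateau}
Let $J\ge1$ and $M=2^{dkJ}$. Put $\varepsilon=\min\{M^{-1/k},M^{-s/d}\}$ if $sk\ne d$, and $\varepsilon=M^{-s/d}J^{-s-1}$ if $sk=d$. There are a smooth map $G:[0,1]^d\to[0,1-\varepsilon]^k$ with $\|G\|_s\le C$, where $C$ is independent of $J$, and $M$ disjoint congruent cubes $B_i$ of side at least $M^{-1/d}/2$ with the following property. On $B_i$ the map $G$ has a constant value $y_i$, and $|y_i-y_j|\ge\varepsilon$ for $i\ne j$.
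\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:wasserstein}]
If $sk\ge d$, use the plug-in estimator. The coupling $(\hat g(X),g(X))$ and Lemma \ref{lem:surrogate} give $\EE\,W_1(\mu_{\hat g},\mu_g)\le C\delta$. If $sk<d$, apply Theorem \ref{th:upper} with $\beta=0$ and $\gamma=1$, for which \eqref{eq:regimes} gives $\rho_n=r_n$. Then replace the corrected estimator by a $D_1$-nearest probability measure. Such a measure exists by compactness, and the error at most doubles.

For the lower bound we choose $M=2^{dkJ}$ and $R=P^d$ as follows. If $k=1$ and $s<d$, let $J$ be minimal with $M\ge1/\delta$, and let the integer $P$ be minimal with $MR\ge4n$. In all other cases let $J$ be minimal with $M\ge4n$, and let $P=1$. Then $4n\le MR\le Cn$ and $\varepsilon\le\delta$.

Cut each cube $B_i$ of Lemma \ref{lem:plateau} into $R$ cubes $Q_{ir}=x_{ir}+(0,h)^d$, so that $h^d\asymp1/(MR)\asymp1/n$. Put
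\[
g_\xi(x)=G(x)+\frac\varepsilon4\sum_{i,r}(1-\xi_{ir})\,\zeta\Big(\frac{x-x_{ir}}h\Big)e_1.
\]
This map takes values in $[0,1]^k$, and $\|g_\xi\|_s\le C+C\varepsilon h^{-s}\le C$ by (H1).

The functions $T_i(y)=\frac12(\varepsilon/2-|y-y_i|)_+$ are nonzero on disjoint balls, so they are admissible for $\gamma=1$. On $B_j$ the output is within $\varepsilon/2$ of $y_j$. Hence $T_i\circ g_\xi$ vanishes on $B_j$ for $j\ne i$, and it is affine in $\xi_{ir}$ on $Q_{ir}$. Integration gives
\[
\mu_{g_\xi}(T_i)=a_i+\Delta\sum_r\xi_{ir},\qquad\Delta=\frac\varepsilon8\Big(\frac h2\Big)^d,
\]
with $a_i$ independent of $\xi$. Since $W_1\ge D_1$, Lemma \ref{lem:bakhvalov} yields $\mathcal W_n^{\mathrm{ad}}\ge c\varepsilon/\sqrt R$.

If $k=1$ and $s<d$, then $\varepsilon\asymp\delta$ and $R\asymp n\delta$, so the bound is of order $\sqrt{\delta/n}=r_n$. Otherwise $R=1$ and $\varepsilon\asymp\min\{n^{-1/k},\delta\}=r_n$, up to the stated logarithm when $sk=d$.
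\end{proof}

Theorem \ref{th:wasserstein} identifies when each familiar estimator is adequate. The plug-in law is optimal if $sk>d$. The empirical law of the outputs is optimal if $sk<d$ and $k\ge3$. For a scalar output with $s<d$, the optimal rate is smaller than both $n^{-1/2}$ and $n^{-s/d}$. Randomness is essential in this last case, since a deterministic learner cannot estimate even the mean of $g(X)$ faster than $n^{-s/d}$ \citep{Bakhvalov}.

\section{Conclusion}\label{sec:conclusion}

We have studied how well the output law of a smooth generator can be learned when the inputs of the runs are visible. The answer is governed by the function $\sigma(\ell)=\min\{1,\delta/\ell\}(n\ell^k)^{-1/2}$. A wavelet estimator with a surrogate as control variate attains the resulting rate for every H\"older adversarial loss, up to a logarithm at two critical indices. The rate is minimax for every density smoothness when $1\le s<d/k$, and for the inherited smoothness $\beta=s-1$ when $d\ge\max\{k,3\}$. For the Wasserstein distance without a density we have found the optimal exponent for all $s$, $d$ and $k$, and independent inputs attain it.

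Some cases remain open. Outside the ranges of Theorems \ref{th:lower} and \ref{th:wasserstein} we prove only an upper bound. It is not always sharp there, as the plug-in estimator shows for $\beta=0$, $\gamma=1$ and $sk>d$. We have not determined the logarithmic factors at the critical parameter values, or the effect of adaptive inputs when the density is smooth. Finally, the resolution $\ell_n$ depends on $s$ and $\beta$, and we have not considered choosing it from the data.

\appendix
\section*{Appendix}
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:surrogate}]
Let $Q$ be a full cube of side $t$, and let $Z$ be its $K^d$ selected inputs. A Taylor polynomial $P$ of $g$ of degree $\lceil s\rceil-1$ satisfies $|g-P|\le Ct^s$ on $Q$. The polynomial $P_Q-P$ is the least squares projection of $g-P$ on $Z$, so $\max_Z|P_Q-P|\le CK^{d/2}t^s$. By \eqref{eq:norming}, $|P_Q-g|\le Ct^s$ on $Q$. Clipping does not increase this error.

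Fix $x$ and a dyadic $t\le1$. If the dyadic cube of side $t$ containing $x$ is full, then $\hat g(x)$ is computed from a cube of side at most $t$. Hence
\[
\PP\big(|\hat g(x)-g(x)|>Ct^s\big)\le K^d\exp\big(-n_1(t/K)^d\big).
\]
The error never exceeds $\sqrt k$, and we may take $C\ge\sqrt k$. Summing over dyadic $t\le1$ gives
\[
\EE|\hat g(x)-g(x)|^2\le C\sum_tt^{2s}\exp(-cnt^d)\le Cn^{-2s/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coefficients}]
By (W1), for all $y,\tilde y\in[0,1]^k$,
\[
\sum_\nu\big(\psi_{j\nu}(y)-\psi_{j\nu}(\tilde y)\big)^2\le C2^{jk}\min\{1,4^j|y-\tilde y|^2\}.
\]
Given the first $n_1$ pairs, $\hat\alpha_{j\nu}$ is unbiased for $\alpha_{j\nu}$, and its random part is an average of $n-n_1\ge n/2$ independent terms. Bounding variances by second moments and using Lemma \ref{lem:surrogate}, we get
\[
\EE\sum_\nu(\hat\alpha_{j\nu}-\alpha_{j\nu})^2\le\frac{C2^{jk}}n\min\{1,4^j\delta^2\}=C\sigma(2^{-j})^2.
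\]
The Cauchy--Schwarz inequality and $|\Lambda_j|\le C2^{jk}$ complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:assouad}]
Draw $\omega$ uniformly, and draw the coordinates of $z$ independently with density $q(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The function $\sqrt q$, extended by zero, is absolutely continuous on $\RR$, and its derivative has squared $L_2$ norm $\pi^2/4$. Hence
\[
\int\big(\sqrt{q(t)}-\sqrt{q(t-u)}\big)^2\dd t\le\pi^2u^2/4.
\]
The squared Hellinger distance is subadditive over independent coordinates, and the Hellinger distance bounds the largest difference in the probability of an event. For a fixed finitely supported $v$, the laws of $z$ and $z+v$ therefore differ by at most $2\|v\|_2$ on every event.

Now condition on the inputs and on $(\omega_j)_{j\ne i}$, whose joint law does not depend on $\omega_i$. By (ii), the laws of the data given $\omega_i=0$ and given $\omega_i=1$ differ on every event by at most
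\[
\PP(E_i^c)+2\,\EE\big[\|v^i\|_2\mathbf 1_{E_i}\big]\le\tfrac14+\tfrac14.
\]
Every guess of $\omega_i$ is thus wrong with probability at least $1/4$. Consider the guess $\mathbf 1\{\hat\mu(T_i)>a_i\}$. By (i), whenever it is wrong we have $|\hat\mu(T_i)-\mu_{\omega,z}(T_i)|\ge\Delta$. By \eqref{eq:admissible}, the average risk is at least $M\Delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bakhvalov}]
Draw $\xi$ uniformly and condition on the learner's own randomness. Whenever an input falls in $Q_{ir}$, reveal $\xi_{ir}$. The revealed signs determine the outputs and hence $\hat\mu$. Given all that has been revealed, the remaining signs are independent and uniform. At most $n\le MR/4$ signs are revealed, so at least $M/2$ indices $i$ have at least $R/2$ hidden signs.

A sum $S$ of $m$ independent uniform signs is symmetric and satisfies $\EE S^4\le3m^2$. By H\"older's inequality, for every real $t$,
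\[
\EE|S-t|\ge\EE|S|\ge(\EE S^2)^{3/2}(\EE S^4)^{-1/2}\ge\sqrt{m/3}.
\]
By \eqref{eq:admissible}, the conditional risk is at least $(M/2)\Delta\sqrt{R/6}\ge\Delta M\sqrt R/5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Note that $k<d$. Let $0<\eta\le1/8$. We call a family of smooth maps indexed by $\eta$ \emph{tame} if, for each $m$, its derivatives of order $m$ are bounded by $C_m\eta^{-C_m}$. A composition of a fixed number of tame maps is tame.

\emph{Step 1: a smoothed quarter turn.} Maps of this kind are familiar from smooth ergodic theory; see \citet{AK} and \citet{FS}. We give a construction because we need the derivative bounds. Fix two coordinates $i\ne j$. We construct a tame volume-preserving diffeomorphism $\Psi$ of $[-1,1]^d$ that is the identity near the boundary, and that equals the quarter turn in the $(i,j)$-plane on
\begin{equation}\label{eq:exact}
\{x:\ |x|_\infty\le1-\eta,\ |x_j|\ge\eta\}.
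\end{equation}
Let $q$ be an even integer in $[2/\eta,2/\eta+2]$, and let $(r,\varphi)$ be polar coordinates in that plane. Define
\[
\varrho(\varphi)=(\cos^q\varphi+\sin^q\varphi)^{-1/q},\qquad t=\frac r{\varrho(\varphi)}=(x_i^q+x_j^q)^{1/q},\qquad a=\int_0^\varphi\varrho^2.
\]
The area element is $r\dd r\dd\varphi=t\dd t\dd a$. Since $\varrho$ has period $\pi/2$, the quarter turn fixes $t$ and adds $a_0=\int_0^{\pi/2}\varrho^2$ to $a$, modulo $4a_0$.

Take tame cut-off functions $\vartheta_1$ and $\vartheta_2$. The first equals $1$ on $[\eta,1-\eta/2]$ and is supported in $[\eta/2,1-\eta/4]$. The second equals $1$ on $[-1+\eta,1-\eta]$ and is supported in $[-1+\eta/2,1-\eta/2]$. Let $\Psi$ fix $t$ and all $x_l$ with $l\ne i,j$, and let it act on $a$ by
\[
a\mapsto a+a_0\,\vartheta_1(t)\prod_{l\ne i,j}\vartheta_2(x_l).
\]
This map preserves volume, and reversing the shift inverts it. It is the identity near the boundary and where $t<\eta/2$, so it is smooth. On \eqref{eq:exact} we have $\eta\le t\le2^{1/q}(1-\eta)\le1-\eta/2$, so there it is the quarter turn.

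It remains to check tameness. The $m$th derivative of $\cos^q\varphi+\sin^q\varphi$ is a combination of monomials of degree $q$ in $\cos\varphi$ and $\sin\varphi$, whose coefficients have absolute sum at most $2q^m$. Each such monomial is bounded in absolute value by $\cos^q\varphi+\sin^q\varphi$. Thus $\log\varrho$ is tame. Since $1\le\varrho^2\le2$, the map $\varphi\mapsto a$ and its inverse are tame. So are polar coordinates on $t\ge\eta/2$, and hence so is $\Psi$.

\emph{Step 2: moving binary digits.} A \emph{cell of type} $(m_1,\dots,m_d)$ is a dyadic box in $[0,1]^d$ with sides $2^{-m_1},\dots,2^{-m_d}$. Its \emph{core} is the concentric box shrunk by the factor $1-2\eta$.

Suppose that $m_j\ge1$. Merge the cells in pairs along coordinate $j$, and apply an affinely rescaled copy of $\Psi$ in each merged box. The cores of the two halves lie in the rescaled set \eqref{eq:exact}. The quarter turn takes them to the cores of the two halves along coordinate $i$. We obtain a tame volume-preserving diffeomorphism of $[0,1]^d$ that is the identity near the boundary. It matches the cores of the given type with the cores of the type in which $m_j$ is lowered by one and $m_i$ is raised by one. On each core it is affine and takes coordinate directions to coordinate directions.

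A sequence of $k(d-k)$ such moves leads from the type $(k,\dots,k)$ to the type $(d,\dots,d,0,\dots,0)$, which has $k$ entries equal to $d$. Let $\Gamma_\eta$ consist of the first $k$ components of the composition. Then $\Gamma_\eta$ is tame, has uniform output law, and equals $x'$ near the boundary. On the core of each of the $2^{dk}$ dyadic cubes of side $2^{-k}$, it has the form $y+2^{-(d-k)}u'$ in suitable isometric coordinates. The images are the cores of distinct dyadic cubes of side $2^{-d}$ in $[0,1]^k$.

\emph{Step 3: iteration.} Let $\eta_j=1/(8j^2)$ and $\kappa_j=\prod_{i\le j}(1-2\eta_i)\ge1/2$, and put $t_j=\kappa_j2^{-kj}$. The map $G_0(x)=x'$ has the required properties for $J=0$. Suppose that $G_{j-1}$ has uniform output law and satisfies (ii) for $J=j-1$. On each of its cubes, replace $y+2^{-(d-k)(j-1)}u'$ by
\[
y+2^{-(d-k)(j-1)}\,t_{j-1}\,\Gamma_{\eta_j}(u/t_{j-1}).
\]
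By Step 2 the new map $G_j$ is smooth, has the same output law, and satisfies (ii) for $J=j$ with $\kappa=\kappa_j$. The derivatives of $G_j-G_{j-1}$ of order $m\le\lfloor s\rfloor+1$ are bounded by $Cj^C2^{-dj}2^{kjm}$. By (H1),
\[
\|G_j-G_{j-1}\|_s\le Cj^C2^{-(d-sk)j}.
\]
These bounds are summable because $sk<d$. Take $G=G_J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Let $h=1/\lceil n^{1/d}\rceil<1/8$. Let $I$ consist of the pairs $(a,\alpha)$, where $\alpha$ is a multi-index and $a\in h\ZZ^d\cap[0,1]^d$ satisfies $1/8\le a_1\le7/8$. Put
\[
V_z(x)=h^s\sum_{a,\alpha}z_{a\alpha}\,2^{-|\alpha|}\Big(\frac{x-a}h\Big)^\alpha\chi\Big(\frac{x-a}h\Big).
\]
The derivatives of order $m$ of $w^\alpha\chi(w)$ are bounded by $C_m(1+|\alpha|)^m$, and $\sum_\alpha2^{-|\alpha|}(1+|\alpha|)^m$ is finite. The cubes $a+[-h,h]^d$ have bounded overlap and stay away from $x_1\in\{0,1\}$. Together with (H1) this proves (i).

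For (ii), note that the inputs are almost surely distinct. Fix $a$, write $w_p=(X_p-a)/h$, and let $\mathcal N_a$ be the set of $p$ with $w_p\in[-1,1]^d$. The polynomial
\[
P_a(w)=\sum_{p\in\mathcal N_a}U(X_p)\prod_{l\in\mathcal N_a\setminus\{p\}}\frac{\langle w-w_l,\,w_p-w_l\rangle}{|w_p-w_l|^2}=\sum_\alpha b_{a\alpha}w^\alpha
\]
satisfies $P_a(w_p)=U(X_p)$ for all $p\in\mathcal N_a$. Put $v_{a\alpha}=h^{-s}2^{|\alpha|}b_{a\alpha}$. Then
\[
V_v(X_p)=U(X_p)\sum_a\chi\Big(\frac{X_p-a}h\Big)=U(X_p),
\]
because the last sum equals $1$ wherever $U\ne0$.

The norm $\|\sum_\alpha b_\alpha w^\alpha\|_*=\sum_\alpha2^{|\alpha|}|b_\alpha|$ is submultiplicative, and each linear factor in $P_a$ has norm at most $C/|w_p-w_l|$. We apply the Cauchy--Schwarz inequality to the sum over $p$. The resulting factor $|\mathcal N_a|\le2^{|\mathcal N_a|-1}$ can be absorbed into the product. Thus
\[
h^{2s}\sum_\alpha v_{a\alpha}^2\le\|P_a\|_*^2\le\sum_{p\in\mathcal N_a}U(X_p)^2\prod_{l\in\mathcal N_a\setminus\{p\}}\frac C{|w_p-w_l|^2}.
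\]
Given $X_p$, the other inputs are independent and uniform. The conditional expectation of the product is therefore at most
\[
\Big(1+Ch^d\int_{[-1,1]^d}|w-w_p|^{-2}\dd w\Big)^{n-1}\le\exp(Cnh^d)\le C.
\]
Here the integral is bounded because $d\ge3$. Each $p$ belongs to at most $3^d$ of the sets $\mathcal N_a$. Summing over $a$ gives $\EE\|v\|_2^2\le Ch^{-2s}n\int U^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:plateau}]
Choose margins $\eta_1,\dots,\eta_J$ as follows. Let $\eta_j=1/(8j^2)$ if $sk<d$, let $\eta_j=1/(8(J+1-j)^2)$ if $sk>d$, and let $\eta_j=1/(4J)$ if $sk=d$. In each case $\prod_j(1-2\eta_j)\ge1/2$.

The only cube of level $0$ is $[0,1]^d$. Cut each cube of level $j-1$ into $2^{dk}$ congruent cubes, and label these bijectively by $\{0,\dots,2^d-1\}^k$. Shrink each of them about its centre by the factor $1-2\eta_j$. The shrunken cubes form level $j$, and their common side is at least $2^{-kj}/2$.

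For each cube of level $j$, take a smooth cut-off with values in $[0,1]$ that equals $1$ on the cube and is supported in the interior of the unshrunken cube. We may assume that its derivatives of order $m$ are bounded by $C_m(2^{kj}/\eta_j)^m$. Let $H_j$ be the sum of these cut-offs, each multiplied by the label of its cube. Put
\[
G=\varepsilon\sum_{j=1}^J2^{d(J-j)}H_j.
\]
On a cube of level $J$ the map $G/\varepsilon$ is constant. Its value is the integer vector whose digits in base $2^d$ are the labels of that cube and of its ancestors. Different cubes thus give different points of $\varepsilon\ZZ^k$. Since $\varepsilon\le2^{-dJ}$, each coordinate of $G$ lies between $0$ and $\varepsilon(2^{dJ}-1)\le1-\varepsilon$. Finally, (H1) gives
\[
\|G\|_s\le C\,\varepsilon2^{dJ}\sum_{j=1}^J2^{(sk-d)j}\eta_j^{-s}.
\]
The factor $\varepsilon2^{dJ}$ equals $1$ if $sk<d$, equals $2^{-(sk-d)J}$ if $sk>d$, and equals $J^{-s-1}$ if $sk=d$. With our choice of margins, the right side is bounded independently of $J$ in each case.
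\end{proof}

\begin{thebibliography}{99}

\bibitem[Angelopoulos et~al.(2023)]{Angelopoulos}
Angelopoulos, A.~N., Bates, S., Fannjiang, C., Jordan, M.~I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382:669--674.

\bibitem[Anosov and Katok(1970)]{AK}
Anosov, D.~V. and Katok, A.~B. (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Transactions of the Moscow Mathematical Society}, 23:1--35.

\bibitem[Assouad(1983)]{Assouad}
Assouad, P. (1983). Deux remarques sur l'estimation. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 296:1021--1024.

\bibitem[Bakhvalov(1959)]{Bakhvalov}
Bakhvalov, N.~S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{Journal of Complexity}, 31:502--516, 2015.

\bibitem[Ben~Abdellah et~al.(2021)]{BenAbdellah}
Ben~Abdellah, A., L'Ecuyer, P., Owen, A.~B., and Puchhammer, F. (2021). Density estimation by randomized quasi-Monte Carlo. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 9:280--301.

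\bibitem[Beutner et~al.(2013)]{Beutner}
Beutner, E., Pelsser, A., and Schweizer, J. (2013). Fast convergence of Regress-Later estimates in least squares Monte Carlo. arXiv:1309.5274.

\bibitem[Bharti et~al.(2023)]{Bharti}
Bharti, A., Naslidnyk, M., Key, O., Kaski, S., and Briol, F.-X. (2023). Optimally-weighted estimators of the maximum mean discrepancy for likelihood-free inference. In \emph{International Conference on Machine Learning}.

\bibitem[Cannamela et~al.(2008)]{Cannamela}
Cannamela, C., Garnier, J., and Iooss, B. (2008). Controlled stratification for quantile estimation. \emph{Annals of Applied Statistics}, 2:1554--1580.

\bibitem[Cohen et~al.(1993)]{CDV}
Cohen, A., Daubechies, I., and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. \emph{Applied and Computational Harmonic Analysis}, 1:54--81.

\bibitem[Devroye et~al.(2013)]{Devroye}
Devroye, L., Felber, T., and Kohler, M. (2013). Estimation of a density using real and artificial data. \emph{IEEE Transactions on Information Theory}, 59:1917--1928.

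\bibitem[Ditkowski et~al.(2020)]{Ditkowski}
Ditkowski, A., Fibich, G., and Sagiv, A. (2020). Density estimation in uncertainty propagation problems using a surrogate model. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 8:261--300.

\bibitem[Fayad and Saprykina(2005)]{FS}
Fayad, B. and Saprykina, M. (2005). Weak mixing disc and annulus diffeomorphisms with arbitrary Liouville rotation number on the boundary. \emph{Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 38:339--364.

\bibitem[Felber et~al.(2015)]{Felber}
Felber, T., Kohler, M., and Krzy\.zak, A. (2015). Adaptive density estimation based on real and artificial data. \emph{Journal of Nonparametric Statistics}, 27:1--18.

\bibitem[Giles et~al.(2015)]{Giles}
Giles, M.~B., Nagapetyan, T., and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 3:267--295.

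\bibitem[Gin\'e and Nickl(2016)]{GN}
Gin\'e, E. and Nickl, R. (2016). \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

\bibitem[Kaufman(1979)]{Kaufman}
Kaufman, R. (1979). A singular map of a cube onto a square. \emph{Journal of Differential Geometry}, 14:593--594.

\bibitem[Kohler and Krzy\.zak(2013)]{KK}
Kohler, M. and Krzy\.zak, A. (2013). Optimal global rates of convergence for interpolation problems with random design. \emph{Statistics \& Probability Letters}, 83:1871--1879.

\bibitem[Kohler et~al.(2018)]{KKTW}
Kohler, M., Krzy\.zak, A., Tent, R., and Walk, H. (2018). Nonparametric quantile estimation using importance sampling. \emph{Annals of the Institute of Statistical Mathematics}, 70:439--465.

\bibitem[Krieg et~al.(2022)]{KNS}
Krieg, D., Novak, E., and Sonnleitner, M. (2022). Recovery of Sobolev functions restricted to iid sampling. \emph{Mathematics of Computation}, 91:2715--2738.

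\bibitem[Liang(2021)]{Liang}
Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{Journal of Machine Learning Research}, 22(228):1--41.

\bibitem[Niles-Weed and Berthet(2022)]{NWB}
Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{Annals of Statistics}, 50:1519--1540.

\bibitem[Sagiv(2020)]{Sagiv}
Sagiv, A. (2020). The Wasserstein distances between pushed-forward measures with applications to uncertainty quantification. \emph{Communications in Mathematical Sciences}, 18:707--724.

\bibitem[Schreuder et~al.(2021)]{Schreuder}
Schreuder, N., Brunel, V.-E., and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. In \emph{Algorithmic Learning Theory}.

\bibitem[St\'ephanovitch et~al.(2023)]{Stephanovitch}
St\'ephanovitch, A., Aamari, E., and Levrard, C. (2023). Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613.

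\bibitem[Uppal et~al.(2019)]{Uppal}
Uppal, A., Singh, S., and P\'oczos, B. (2019). Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Whitney(1935)]{Whitney}
Whitney, H. (1935). A function not constant on a connected set of critical points. \emph{Duke Mathematical Journal}, 1:514--517.

\end{thebibliography}

\end{document}
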